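\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\xor}{\textup{max-E3-XORSAT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\cmp}{c_{\mathrm{MP}}}
\newcommand{\cnp}{c_{\mathrm{NP}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Cov}{Cov}

\title{Nearly satisfiable max-E3-XORSAT of large bounded degree:\\ the message-passing prefactor in the worst case}
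\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each variable occurs in at most $D$ constraints, algorithms and hardness results for \xor{} meet at the ratio $1/2+\Theta(1/\sqrt D)$. The hardness proof produces nearly satisfiable instances, but the matching algorithm makes no use of this property. We ask whether it can be exploited. Consider instances in which no triple of variables is repeated and a $1-O(1/\sqrt D)$ fraction of the constraints can be satisfied. We give a randomized classical algorithm, running in polynomial time for each fixed $D$, that satisfies an expected fraction $1/2+(\cmp-o(1))/\sqrt D$ as $D\to\infty$. Here $\cmp>0.974$ is the constant that governs message passing on \emph{random} instances. Nothing is assumed about girth, overlaps or expansion. Without near-satisfiability, no constant above $1/2$ can be guaranteed. As a consequence, all degree-$D$ instances without repeated triples can be approximated within a factor $1/2+0.974/\sqrt D$ of the optimum for large $D$, whereas $1/2+1.020/\sqrt D$ is $\NP$-hard under randomized reductions. Unless $\NP\subseteq\mathsf{BQP}$, quantum algorithms can therefore improve this asymptotic prefactor by less than five percent.
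\end{abstract}

\section{Introduction}

Systems of parity constraints on three variables are the basic example of a problem on which efficient algorithms cannot beat random guessing. H\r{a}stad~\cite{Hastad} showed that satisfying a $1/2+\varepsilon$ fraction of the constraints is $\NP$-hard even when a $1-\varepsilon$ fraction can be satisfied. A bound $D$ on the number of occurrences of each variable leaves some room. Following a quantum algorithm of Farhi, Goldstone and Gutmann~\cite{FGG}, Barak et al.~\cite{Barak} gave a classical algorithm that satisfies a $1/2+\Omega(1/\sqrt D)$ fraction. Trevisan's degree reduction~\cite{Trevisan} shows that this order is optimal.

Kramer, Schubert and Eisert~\cite{KSE} extended the hardness to all finite fields and proposed it as a benchmark for decoded quantum interferometry (DQI)~\cite{Jordan}. They concluded that quantum and classical algorithms can compete only over the constant in front of $1/\sqrt D$. They asked for its optimal value, and why the constants known for random instances are so much better than the worst-case ones.

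The gap is indeed wide. On large-degree random instances, incremental message passing~\cite{AMS,CHM} reaches a prefactor $\cmp$, numerically about $0.980$~\cite{AM}, provided a certain variational problem has a minimizer. Its analysis needs a locally tree-like hypergraph. For arbitrary hypergraphs, the best guarantee we know of is still the unspecified constant of Ref.~\cite{Barak}. Recent progress at bounded degree concerns constraints on two variables~\cite{Buhai}, and algorithms for planted instances on arbitrary hypergraphs need random noise and polynomially large degree~\cite{GHKM}.

Our starting point is a mismatch between the two statements that Ref.~\cite{KSE} places side by side. The hardness theorem concerns \emph{nearly satisfiable} instances, while the algorithm treats all instances alike. Does near-satisfiability help? At unbounded degree, H\r{a}stad's theorem says that it does not. We show that at bounded degree it almost doubles the prefactor that can be guaranteed, at the least, and that it can take the place of all randomness and girth assumptions.

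We establish three statements, all for large $D$ and, as in Ref.~\cite{Barak}, for instances without repeated triples. First, the prefactor $\cmp-o(1)$ is achievable on \emph{every} instance in which a $1-O(1/\sqrt D)$ fraction can be satisfied (Theorem~\ref{thm:main}). This is our main result. Second, the optimal prefactor of the approximation ratio, measured against the optimum, lies between $0.974$ and $1.020$ for both classical and quantum algorithms, unless $\NP\subseteq\mathsf{BQP}$ (Corollary~\ref{cor:ratio} and Proposition~\ref{prop:hard}). The upper bound here is Trevisan's reduction with its constants tracked. Third, near-satisfiability cannot be dropped from the first statement, because a classical construction gives instances whose optimum has prefactor at most $1/2$ (Observation~\ref{obs:had}).

The algorithm is a Hessian ascent in the style of Subag~\cite{Subag}, with Gaussian steps whose covariance is built from the Hessian, as in the work of Jekel, Sandhu and Shi~\cite{JSS}. Their analyses rest on the Hessian being a random matrix with independent entries. On an arbitrary hypergraph, short cycles can change the spectrum of the Hessian at leading order. Our main tool is a positivity principle showing that on nearly satisfiable instances these changes can only help. It is an approximate, algorithmic analogue of Griffiths' inequality for ferromagnets~\cite{Griffiths}. Its proof uses a tensor version of the graph-sum bound of Mingo and Speicher~\cite{MS}; see Ref.~\cite{Gorini} for diagrammatic analyses of iterative algorithms on deterministic matrices.

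\section{Preliminaries}

\subsection{Problem definitions}

\begin{definition}[\xor]
An instance consists of $m$ \emph{distinct} three-element sets $e\subseteq[n]$ with signs $b_e\in\{\pm1\}$. An assignment $v\in\{\pm1\}^n$ satisfies $e$ if $\prod_{x\in e}v_x=b_e$, and $\OPT$ is the largest number of constraints satisfied by one assignment. The degree $d_x$ counts the constraints containing $x$. For $x\neq y$, the codegree $c_{xy}$ counts those containing both, and $c_{xx}=0$. The instance has degree at most $D$ if all $d_x\le D$.
\end{definition}

If an assignment satisfies $s$ constraints, we call $s/m$ its \emph{satisfied fraction} and $s/\OPT$ its \emph{approximation ratio}. Ref.~\cite{KSE} uses the second name for the first quantity. The distinction matters at the level of prefactors.

Let $T$ be the symmetric tensor with $T_{xyz}=b_e/\sqrt D$ if $e=\{x,y,z\}$ is a constraint, and $T_{xyz}=0$ otherwise. Put
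\[
f(v)=\tfrac16T(v,v,v),\qquad H(v)_{yz}=\sum_xT_{xyz}v_x .
\]
Thus $H(v)$ is the Hessian of $f$. Since $f$ is multilinear, rounding the coordinates of $v\in[-1,1]^n$ independently gives the expected satisfied fraction
\begin{equation}\label{eq:frac}
\frac12+\frac{\sqrt D}{2m}f(v).
\end{equation}
We write $|v|$ for the Euclidean norm and $|T|$ for the entrywise absolute value of $T$. For a symmetric $3$-tensor $S$, we write $\|S\|_\flat$ for its operator norm as an $n^2\times n$ matrix. All $O(\cdot)$ and $o(\cdot)$ statements refer to $D\to\infty$. They are uniform in the instance, and may depend on parameters fixed before $D$.

\subsection{The message-passing constant}

Let $\omega$ be a Brownian motion. Call a progressively measurable process $\beta$ \emph{admissible} if $M_t=\int_0^t\beta_s\,d\omega_s$ satisfies $|M_1|\le1$ and $\E M_t^2=t$ for all $t\in[0,1]$. Define
\begin{equation}\label{eq:cmp}
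\cmp=\frac3{\sqrt2}\,\sup_{\beta}\int_0^1\sqrt t\;\E\beta_t\,dt .
\end{equation}
Up to normalization, this is the control problem of El Alaoui, Montanari and Sellke~\cite[Eq.~(4.2)]{AMS} for the Ising $3$-spin model. Our proofs use only the definition.

\begin{lemma}\label{lem:number}
We have $0.974<\cmp\le\sqrt2$.
\end{lemma}
\begin{proof}
The upper bound follows from $\E\beta_t\le1$. For the lower bound we use the martingale $\E[\sgn\omega_1\mid\omega_s]$ of Eldan and Naor~\cite{EN}. Its second moment is $\frac2\pi\arcsin s$, and its integrand has mean $\sqrt{2/\pi}$. The time change $s=\sin(\pi t/2)$ gives an admissible process with $\E\beta_t=\sqrt{\cos(\pi t/2)}$. By the product formula for the cosine,
\[
\cos(\pi t/2)\ge(1-t^2)\bigl(1-(\tfrac{\pi^2}8-1)t^2\bigr)\ge(1-t^2)(1-t^2/8)^2 .
\]
Hence $\cmp\ge\frac3{\sqrt2}\cdot\frac{23}{48}\,\mathrm B(\frac34,\frac32)=0.9742\ldots$, where $\mathrm B$ is the beta function.
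\end{proof}

The algorithm uses a discrete version of \eqref{eq:cmp}.

\begin{definition}[Scheme]
Let $\xi_0,\dots,\xi_{\ell-1}$ be independent standard Gaussians. A \emph{scheme} is a martingale $F_j(\xi_0,\dots,\xi_{j-1})\in[-1,1]$, $0\le j\le\ell$, with $F_0=0$, in which each $F_j$ has bounded derivatives of every order and is nondecreasing in its last argument. Put
\[
w_j=\partial_{\xi_j}F_{j+1}\ge0,\qquad u_j=\E_{\xi_j}w_j=\E_{\xi_j}[\xi_jF_{j+1}],\qquad
\val(F)=\sum_{j<\ell}\E u_j\,\sqrt{\E F_j^2\;\E u_j^2}.
\]
\end{definition}

\begin{lemma}\label{lem:scheme}
For every $\varepsilon>0$ there is a scheme with $\frac3{\sqrt2}\val(F)\ge\cmp-\varepsilon$.
\end{lemma}
\begin{proof}
Take a nearly optimal $\beta$. Replacing $\omega$ by $\int\sgn(\beta)\,d\omega$, with $\sgn0=1$, we may assume $\beta\ge0$. Then $\beta$ is determined by the quadratic variation of $M$, so it agrees almost everywhere with a process that is predictable for the filtration of $M$. For $\ell$ a power of two, let $\bar\beta_j$ be the conditional expectation of $\ell\int_{j/\ell}^{(j+1)/\ell}\beta_t\,dt$ given $M_0,M_{1/\ell},\dots,M_{j/\ell}$. By martingale convergence on the product of the probability space with $[0,1]$, the step process $\bar\beta$ tends to $\beta$ in $L^2$.

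Generate a copy $(F_j)$ of $(M_{j/\ell})$ by taking $F_{j+1}$ to be the conditional quantile transform of $\xi_j$. The variable $\sqrt\ell\,(\omega_{(j+1)/\ell}-\omega_{j/\ell})$ is conditionally standard Gaussian, and its conditional covariance with $M_{(j+1)/\ell}$ is $\bar\beta_j/\sqrt\ell$. The monotone coupling maximizes covariance, so $u_j\ge\bar\beta_j/\sqrt\ell$. Since $\E F_j^2=j/\ell$ and $\E\beta_t^2=1$ for almost all $t$, we get $\liminf_\ell\val(F)\ge\int_0^1\sqrt t\,\E\beta_t\,dt$.

Finally, apply the Ornstein--Uhlenbeck semigroup to all $F_j$ for a short time. This makes all derivatives bounded, and it preserves the range, the monotonicity and the martingale property. It changes $\val(F)$, which is $L^2$-continuous, arbitrarily little.
\end{proof}

\subsection{Gaussian tools}

Let $g,g'$ be independent standard Gaussian vectors and $g^s=sg+\sqrt{1-s^2}\,g'$. For locally Lipschitz $\phi,\psi$ with square-integrable gradients, the standard covariance identity reads
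\begin{equation}\label{eq:cov}
\Cov(\phi(g),\psi(g))=\int_0^1\E\langle\nabla\phi(g^s),\nabla\psi(g)\rangle\,ds .
\end{equation}
It implies the Poincar\'e inequality $\operatorname{Var}\phi\le\E|\nabla\phi|^2$. For vector-valued $\phi$ and convex $\Psi$, the Maurey--Pisier inequality~\cite{Pisier} states that
\begin{equation}\label{eq:mp}
\E\Psi(\phi(g)-\E\phi)\le\E\Psi\bigl(\tfrac\pi2\nabla\phi(g)g'\bigr).
\end{equation}
If $\xi\sim N(0,\Sigma(s))$ and $\phi$ is smooth with bounded derivatives, Gaussian interpolation gives
\begin{equation}\label{eq:price}
\frac{d}{ds}\E\phi(\xi)=\frac12\sum_{x,y}\Sigma'_{xy}(s)\,\E\,\partial_x\partial_y\phi(\xi).
\end{equation}

\section{Approximability of nearly satisfiable instances}

The argument has three parts:
\begin{enumerate}
\item Large codegrees and dense spots either yield a very good assignment directly, or can be removed at little cost.
\item On the remaining core, every bridgeless tensor network formed from the algorithm's Hessians and nonnegative weights has essentially nonnegative expectation.
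\item Positivity lets us discard all contributions except those of trees, which already account for the value of the scheme.
\end{enumerate}

\begin{theorem}[Nearly satisfiable instances]\label{thm:main}
For all $C,\varepsilon>0$ and every sufficiently large fixed $D$, there is a randomized polynomial-time algorithm with the following guarantee. Given a \xor{} instance with distinct triples, degree at most $D$ and $\OPT\ge(1-C/\sqrt D)m$, it outputs an assignment whose expected satisfied fraction is at least
\[
\frac12+\frac{\cmp-\varepsilon}{\sqrt D}.
\]
\end{theorem}

\begin{corollary}[Approximation ratio]\label{cor:ratio}
For every $\varepsilon>0$ and every sufficiently large fixed $D$, the expected approximation ratio $1/2+(\cmp-\varepsilon)/\sqrt D$ is achievable in polynomial time on all \xor{} instances with distinct triples and degree at most $D$.
\end{corollary}
\begin{proof}
Run the algorithm with $C=3$, and return the better of its output and the negated output. At least $m/2$ constraints are then satisfied. If $\OPT<(1-3/\sqrt D)m$, this alone gives a ratio of at least $1/2+1.5/\sqrt D$, and $1.5>\cmp$.
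\end{proof}

The rest of this section proves Theorem~\ref{thm:main}. We take $\varepsilon$ small and lose $O(\varepsilon)$ in the prefactor, with an absolute implied constant.

\subsection{Reduction to a core}

We first arrange that
\begin{equation}\label{eq:n}
3m/D\le n\le9m/D .
\end{equation}
The lower bound always holds. For the upper bound, discard isolated variables, choose a prime $P\ge\max(n,D)$ of polynomial size, and regard the variables as distinct elements of $\mathbb F_P$. Take one copy of the instance for each $(\alpha,\alpha')\in\mathbb F_P^2$. For each variable $x$, split every line $\alpha+x\alpha'=\text{const}$ into at most $3Pd_x/D$ groups of size at most $\lfloor D/d_x\rfloor$, and identify the copies of $x$ within each group. Two copies of the instance share at most one variable, so the triples stay distinct. The new instance has degree at most $D$, exactly $P^2m$ constraints and at most $9P^2m/D$ variables. Its optimal satisfied fraction is no smaller. Any assignment to it gives $P^2$ assignments to the original instance with the same average satisfied fraction.

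So assume \eqref{eq:n}. Fix an optimal assignment $v^*$, which is used only in the analysis. It violates at most $Cn\sqrt D/3$ constraints. By \eqref{eq:frac}, a random $v\in[-1,1]^n$ with $\E f(v)\ge n$ achieves the prefactor $1.5>\cmp$.

\begin{proposition}[Core]\label{prop:core}
There is $K=K(C,\varepsilon)$ such that, for large fixed $D$, one can in polynomial time either sample $v\in[-1,1]^n$ with $\E f(v)\ge n$, or do the following. Delete at most $3\varepsilon n$ variables with their constraints, and split the other constraints into a \emph{core} and a \emph{remainder}. With $c,T,H$ now referring to the core,
\begin{enumerate}
\item[\textup{(C1)}] $c_{xy}\le D^{0.45}$ for all $x,y$, and $\sum_yc_{xy}^2\le KD$ for all $x$;
\item[\textup{(C2)}] $\|\,|T|\,\|_\flat\le\sqrt K$;
\item[\textup{(C3)}] $\max_{|v|=1}\|H(v)\|_\op=o(1)$;
\item[\textup{(C4)}] $\|T-T^*\|_F^2=o(n)$, where $T^*_{xyz}=|T_{xyz}|v^*_xv^*_yv^*_z$.
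\end{enumerate}
The remainder has $o(m)$ constraints. For some matrix $Q$, its contribution $f'$ to $f$ satisfies
\begin{equation}\label{eq:rem}
|f'(v)|\le(KnD^{0.1})^{1/2}|Qv|\ \text{ on }[-1,1]^n,\qquad \|Q^\top Q\|_F\le K\sqrt n\,D^{-0.225}.
\end{equation}
\end{proposition}

\begin{proof}
\textit{Large codegrees.} Let $a_x=(\sum_yc_{xy}^2/D)^{1/2}$ and $a=\sum_xa_x$. Let $h_x(v)$ be the norm of row $x$ of $H(v)$, so that $h_x\le a_x$ on the cube. Put $K_0=\max(8C,324)$ and suppose that $a\ge K_0n$.

If $v^*$ violates $\nu_x$ constraints at $x$, then $h_x(v^*)\ge a_x-4\nu_x/\sqrt D$. Hence $\sum_xh_x(v^*)\ge a-4Cn\ge a/2$. By Cauchy--Schwarz, the positive semidefinite quadratic form $\sum_xh_x(v)^2/a_x$ is at least $a/4$ at $v^*$. Hyperplane rounding maximizes such forms over $\{\pm1\}^n$ with expected ratio $2/\pi$~\cite{Nesterov}. It therefore gives $v$ with $\E\sum_xh_x(v)\ge a/8$.

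Take uniform signs $v'$ and $v''=\sgn(H(v)v')$. Khintchine's inequality, with constant $1/\sqrt2$, gives $\E T(v,v',v'')\ge a/12$. Now $T(v,v',v'')$ is the average of $s_1s_2s_3f(s_1v+s_2v'+s_3v'')$ over signs $s_i$, and $f$ is odd. So the best of the eight points $(\pm v\pm v'\pm v'')/3$ has expected value at least $a/324\ge n$, and we are done.

Otherwise, delete the at most $\varepsilon n$ variables with $a_x>K_0/\varepsilon$. For the constraints that are left, the entries of the Gram matrix $(\sum_{y,z}|T_{xyz}||T_{x'yz}|)_{x,x'}$ sum to $\sum_{y,z}c_{yz}^2/D\le(K_0/\varepsilon)^2n$. Delete the at most $\varepsilon n$ variables whose row sum exceeds $K=K_0^2/\varepsilon^3$. This ensures (C2) and the second part of (C1). Both survive any further removal of constraints.

\textit{Dense spots.} Call a nonempty set $S$ of at most $D^2$ variables \emph{dense} if it contains at least $D^{0.52}|S|$ constraints of the original instance. Every dense set has a dense connected component, and there are only $nD^{O(D^2)}$ connected sets of at most $D^2$ variables. We can thus find disjoint dense sets $S_1,S_2,\dots$ whose union meets every dense set.

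Suppose that the union has at least $\varepsilon n$ elements. By exhaustive search, find the sign vector $v^{(i)}$ on $S_i$, extended by zero, that maximizes $f$. Comparison with $v^*$ gives $\sum_if(v^{(i)})\ge(\varepsilon D^{0.02}-C)n\ge4n$. Let $\zeta_i$ be independent, equal to $1$ with probability $1/3$ and to $-1/2$ otherwise. Then $\E\zeta_i=0$ and $\E\zeta_i^3=1/4$. A constraint inside the union either lies in one $S_i$ or meets some $S_i$ exactly once. Hence $\E f(\sum_i\zeta_iv^{(i)})=\frac14\sum_if(v^{(i)})\ge n$, and we are done. If the union is smaller, delete it.

\textit{The remainder.} Call a pair \emph{heavy} if its codegree now exceeds $D^{0.45}$. There are at most $KnD^{0.1}$ heavy pairs, and at most $KnD^{0.55}=o(m)$ constraints contain one. These constraints form the remainder, so (C1) holds for the core. Assign each remainder constraint to one of its heavy pairs. Then $f'(v)=\sum_{\{y,z\}}v_yv_z(Qv)_{\{y,z\}}$, where the rows of $Q$ are indexed by the heavy pairs. We have $\|Q\|_\op^2\le K$ by the Gram matrix bound, and $\|Q\|_F^2\le KnD^{-0.45}$. This gives \eqref{eq:rem}.

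\textit{Properties \textup{(C3)} and \textup{(C4)}.} The tensor $T-T^*$ has $O(n\sqrt D)$ nonzero entries, each of size $2/\sqrt D$, which gives (C4). For (C3), it suffices to show that $\sum_e\prod_{x\in e}v_x=o(\sqrt D)$ for nonnegative unit vectors $v$, the sum being over the core. Constraints with a variable outside $S=\{x:v_x>1/D\}$ contribute at most $D^{-1}\sum_yd_yv_y^2\le1$. We have $|S|\le D^2$, and no set of undeleted variables is dense. By repeatedly removing a variable of least degree, we can therefore assign each constraint inside $S$ to one of its variables so that none receives more than $3D^{0.52}$. Writing $x$ for the assigned variable of $e=\{x,y,z\}$,
\[
\sum_{e\subseteq S}v_xv_yv_z\le\Bigl(\sum_{e\subseteq S}v_x^2\Bigr)^{1/2}\Bigl(\sum_{e\subseteq S}v_y^2v_z^2\Bigr)^{1/2}\le(3D^{0.52}D^{0.45})^{1/2}=o(\sqrt D).\qedhere
\]
\end{proof}

From now on $T,H,f,d_x,c_{xy}$ refer to the core. Deleted variables are kept as isolated ones.

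\subsection{The algorithm on the core}

Fix a scheme $F$ from Lemma~\ref{lem:scheme}, a small $\theta\in(0,1)$, and $p=\lceil\theta^{-5}\rceil$. Round $j=0,\dots,\ell-1$ produces a vector $\xi_j\in\R^n$. Applying the scheme to each coordinate defines the vectors $v_j=F_j(\xi_0,\dots,\xi_{j-1})$, $u_j$ and $w_j$. Put
\[
\Delta_j=v_{j+1}-v_j,\qquad U_j=\diag(u_j),\qquad W_j=\diag(w_j),\qquad A_j=U_jH(v_j)U_j .
\]
Round $j$ looks for a correlation matrix $\Gamma_j$ that makes $\tr(A_j\Gamma_j)$ large. For $\lambda\in[\theta,\infty)^n$ and $\Lambda=\diag(\lambda)$, define
\begin{equation}\label{eq:gl}
B=\Lambda^{-1/2}A_j\Lambda^{-1/2},\qquad R=\sum_{k=0}^{4p}B^k,\qquad\Gamma(\lambda)=\theta^2\Lambda^{-1/2}R^2\Lambda^{-1/2}.
\end{equation}
The following iteration raises $\lambda_x$ where the diagonal is too large. Its length $L=L_j$ is a constant chosen later. Start with $h^0=0$, and for $0\le i<L$ put
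\begin{equation}\label{eq:queue}
\lambda^i=\theta+h^i,\qquad\gamma^i=\text{the diagonal of }\Gamma(\lambda^i),\qquad h^{i+1}=\bigl(h^i+(\gamma^i-1)/\sqrt L\bigr)_+ ,
\end{equation}
with all operations taken entrywise. Let $\bar\Gamma$ be the average of the $\Gamma(\lambda^i)$, and $\bar\gamma$ its diagonal. Set
\[
\Gamma_j=Y\bigl(\bar\Gamma+\diag(\theta+(1-\bar\gamma)_+)\bigr)Y,\qquad Y=\diag\bigl(1+\theta+(\bar\gamma-1)_+\bigr)^{-1/2}.
\]
This matrix has unit diagonal. It equals $V_jV_j^\top$, where $V_j$ is a row of $L+1$ square blocks: one block $\theta L^{-1/2}Y\Lambda^{-1/2}R$ for each $\lambda^i$, and one nonnegative diagonal block. Draw a fresh standard Gaussian vector $g_j$ and put $\xi_j=V_jg_j$. The output is $v_\ell$.

Since every $\Gamma_j$ has unit diagonal, the numbers $\xi_{0,x},\dots,\xi_{\ell-1,x}$ are independent standard Gaussians for each $x$. Each coordinate thus follows the scheme exactly. For fixed $D$, each output coordinate is a continuous function of boundedly many Gaussians, determined by a bounded neighborhood in the instance. Constant numerical precision therefore suffices.

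\subsection{Networks}

A \emph{network} is a connected bridgeless multigraph with $O(1)$ nodes, each of degree two or three. A node of degree two carries an $n\times n$ matrix. A node of degree three carries $T$ or the \emph{copy tensor} $\mathbf 1[x=y=z]$. The \emph{value} $N$ of the network is the sum, over all labelings of the edges by $[n]$, of the product of the corresponding entries. For example, a cycle computes a trace.

For a random matrix $P$, put $\|P\|_q=(\frac1n\E\tr(P^\top P)^{q/2})^{1/q}$. Call $P$ \emph{tame} if $\|P\|_q=O(1)$ for every fixed $q$. By H\"older's inequality, sums and products of $O(1)$ tame matrices are tame.

\begin{lemma}[Network bounds]\label{lem:net}
Consider a network whose matrices are tame. They may be arbitrarily dependent.
\begin{enumerate}
\item[\textup{(a)}] $\E|N|=O(n)$.
\item[\textup{(b)}] Replace two of the matrices by $H(v)$ and $\diag(a)$, and write the value as $\sum_{x,y}v_xZ_{xy}a_y$. Then $\E|\sum_{x,y}Z_{xy}J_{xy}|=o(n)$ for every tame $J$.
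\item[\textup{(c)}] If all matrices have operator norm $O(1)$, then replacing every $T$ by $T^*$ changes $N$ by $o(n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first fix the matrices $P_1,\dots,P_r$ and argue as in Ref.~\cite{MS}. Subdivide the edges with identity matrices so that the graph is simple. Being bridgeless and of maximum degree three, it is $2$-connected. Cut out the node carrying $P_i$. The other nodes can be ordered so that its two neighbors come first and last, and every node in between has an earlier and a later neighbor. This is an $st$-numbering~\cite{LEC}.

Contract the nodes in this order. Each acts as a linear map from its earlier edges to its later edges, tensored with an identity. At a node of degree three this map has norm $O(1)$, by (C2) or because the copy tensor is an isometry. Hence $N=\tr(P_iP')$ with $\|P'\|_\op\le O(1)\prod_{k\ne i}\|P_k\|_\op$. In terms of Schatten norms,
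\begin{equation}\label{eq:one}
|N|\le O(1)\,\|P_i\|_{S_1}\prod_{k\neq i}\|P_k\|_\op\qquad\text{for every }i.
\end{equation}
This holds for complex matrices too. Multilinear complex interpolation of Schatten classes~\cite{BL,PX} gives $|N|\le O(1)\prod_i\|P_i\|_{S_r}$. Taking expectations proves (a).

For (b), regard $\sum_{x,y}Z_{xy}J_{xy}$ as a multilinear form in $J$ and the other matrices. It is itself the value of a network: turn the two nodes into a $T$-node and a copy node, and join them through $J$. So the form has norm $O(n)$ with respect to the normalized norms $n^{-1/r}\|\cdot\|_{S_r}$. On the other hand, its part with a fixed $y$ is the network with $v=Je_y$ and $a=e_y$, where $e_y$ is a standard basis vector. Here $\|\diag(e_y)\|_{S_1}=1$, and $\|H(Je_y)\|_\op=o(1)\|J\|_\op$ by (C3). By \eqref{eq:one}, the form has norm $o(n)$ with respect to operator norms. Interpolating halfway gives norm $o(n)$ with respect to the normalized $S_{2r}$ norms, and (b) follows.

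For (c), replace one tensor at a time. The difference is a network in which one node carries $T-T^*$. Cut at an edge next to that node, so that it is the first node of degree three to be contracted. The value is then at most $O(1)$ times the trace norm of $T-T^*$ as an $n^2\times n$ matrix. This is at most $\sqrt n\|T-T^*\|_F=o(n)$ by (C4).
\end{proof}

Call a random vector \emph{regular} if it is a locally Lipschitz function of $O(1)$ independent standard Gaussian vectors in $\R^n$, with a tame Jacobian with respect to each. These Gaussian vectors will be the blocks of the $g_j$ and of auxiliary copies of them. A \emph{weight} is a regular vector with entries in $[0,O(1)]$. A \emph{positive expression of level $j$} is a sum of $O(1)$ products of $O(1)$ factors, each of which is either $\diag(a)$ for a weight $a$, or $H(\Delta_i)$ with $i<j$. Its entries may have either sign.

Applying piecewise smooth $O(1)$-Lipschitz functions entrywise preserves regularity, because it multiplies the Jacobians by bounded diagonal matrices. Let $w_j^s$ and $W_j^s$ be obtained from $w_j$ and $W_j$ by replacing $g_j$ with $g_j^s=sg_j+\sqrt{1-s^2}\,g'$, for a fresh Gaussian $g'$.

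\begin{lemma}[Regularity]\label{lem:reg}
Every positive expression is tame and has a regular diagonal. The matrix $\Gamma_j$ and the blocks of $V_j$ are positive expressions of level $j$. The vectors $u_j$, $w_j$, $w_j^s$ and $(\lambda^i)^{-1/2}$ are weights, with bounds uniform in $s$.
\end{lemma}
\begin{proof}
Let $X$ stand for either $H$ or $\diag$. In both cases $X(v)v'=X(v')v$. If $P$ is tame and $g$ is an independent standard Gaussian vector, then $X(Pg)$ is tame. Indeed, Wick's formula writes $\E_g\tr X(Pg)^{2q}$ as a sum of networks, each a cycle with chords carrying $PP^\top$, and Lemma~\ref{lem:net}(a) applies.

Assume inductively that $\xi_i$ is regular and $H(\Delta_i)$ is tame for all $i<j$. Then these $\Delta_i$ are regular, $u_j$ is a weight, and every positive expression $P$ of level $j$ is tame. The derivative of $P$ with respect to one Gaussian vector, in direction $\eta$, is a sum of terms $P'X(J\eta)P''$ with $P',J,P''$ tame. The Jacobian of the diagonal of $P$ is thus a sum of terms $ZJ$, where $Z_{yx}=(P'X(e_x)P'')_{yy}$. Each $\tr(Z^\top Z)^q$ is the value of a network, namely a ring of four-cycles. So $Z$ is tame and the diagonal of $P$ is regular. Applying this along \eqref{eq:queue} proves the claims about $\lambda^i$, $V_j$ and $\Gamma_j$.

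Now let $P$ be a block of $V_j$ and $g$ the corresponding block of $g_j$. The Jacobian of $Pg$ with respect to $g$ is $P$. With respect to an earlier Gaussian vector, it is a sum of terms $P'X(P''g)J$, which are tame because $P''$ is independent of $g$. So $\xi_j$ is regular, and the same argument applies with $g_j^s$ in place of $g_j$. Hence $w_j$ and $w_j^s$ are weights. Finally, $\E_{g_j}\Delta_j=0$ and $\nabla_{g_j}\Delta_j=W_jV_j$. By \eqref{eq:mp}, $\|H(\Delta_j)\|_q\le\frac\pi2\|H(W_jV_jg')\|_q=O(1)$, which completes the induction.
\end{proof}

\subsection{The positivity principle}

A \emph{condition} $\mathcal C$ on a network is a Boolean combination of equalities between edge labels. Let $N_{\mathcal C}$ be the sum over the labelings that satisfy it. One equality can be enforced by inserting a copy node into each of the two edges and joining these nodes. By inclusion--exclusion, $N_{\mathcal C}$ is an integer combination of $O(1)$ network values, so Lemma~\ref{lem:net} applies to it as well.

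\begin{proposition}[Positivity]\label{prop:pos}
Consider a network without copy nodes whose matrices are positive expressions. Then $\E N_{\mathcal C}\ge-o(n)$ for every condition $\mathcal C$.
\end{proposition}
\begin{proof}
Expanding sums and subdividing edges, we may assume that each matrix is a diagonal weight matrix or some $H(\Delta_i)$.

Suppose first that only weights occur. By Lemma~\ref{lem:net}(c), we may replace $T$ by $T^*$. The legs of the $T^*$-nodes are paired by paths of diagonal matrices, and in a nonzero term paired legs have equal labels. The signs $v^*_x$ therefore cancel in pairs, and every term is nonnegative.

Otherwise, let $j$ be the largest index for which $H(\Delta_j)$ occurs. We use induction on $j$ and, for fixed $j$, on the number of its occurrences. Select one occurrence and write $N_{\mathcal C}=\sum_x\Delta_{j,x}\psi_x$. Condition on all Gaussians other than $g_j$. Then $\Delta_j$ has mean zero, so \eqref{eq:cov} gives
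\[
\E N_{\mathcal C}=\int_0^1\sum_x\E\bigl\langle(W_j^sV_j)_{x,\cdot}\,,\nabla_{g_j}\psi_x\bigr\rangle\,ds .
\]
Apply the product rule to $\psi_x$. The matrices $H(\Delta_i)$ with $i<j$ do not depend on $g_j$. When the derivative falls on a weight $a$, we obtain the expression in Lemma~\ref{lem:net}(b) with the tame matrix $J=W_j^sV_j(\nabla_{g_j}a)^\top$, which contributes $o(n)$. Therefore
\begin{equation}\label{eq:ibp}
\E N_{\mathcal C}=\sum_{N'}\int_0^1\E N'_{\mathcal C}\,ds+o(n),
\end{equation}
with one network $N'$ for each other occurrence of $H(\Delta_j)$. In $N'$, that occurrence and the selected one become $T$-nodes, joined through the matrix $W_j^s\Gamma_jW_j$. This matrix is a positive expression of level $j$, so the induction hypothesis applies to $N'$, uniformly in $s$.
\end{proof}

\subsection{The gain in one round}

Fix a round $j$, write $A=A_j$, and let $\sigma_x=(\sum_yA_{xy}^2)^{1/2}$. The letter $\kappa$ denotes constants that depend only on $K$ and the scheme, and may change from line to line. By (C1), we always have
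\begin{equation}\label{eq:small}
\max_x\sigma_x\le\kappa,\qquad\max_{x,y}|A_{xy}|=o(1).
\end{equation}
We first show that the rows of $A$ are, on average, as long as they would be for independent coordinates.

\begin{lemma}[Row norms]\label{lem:rows}
$\displaystyle\E\sum_x\sigma_x\ge\E u_j\sqrt{\E F_j^2\,\E u_j^2}\;\sum_x\sqrt{2d_x/D}-o(n)$, where the expectations on the right refer to the scalar scheme.
\end{lemma}
\begin{proof}
Any three weights $a,a',a''$ satisfy
\begin{equation}\label{eq:fact}
\sum_{x,y,z}T_{xyz}^2\,\E[a_xa'_ya''_z]=\sum_{x,y,z}T_{xyz}^2\,\E a_x\,\E a'_y\,\E a''_z+o(n).
\end{equation}
Indeed, \eqref{eq:cov} bounds $|\Cov(a''_z,a_xa'_y)|$ by $O(1)\int_0^1\E(|J^s_{zx}|+|\tilde J^s_{zy}|)\,ds$, where $J^s$ and $\tilde J^s$ are sums of products of Jacobians and hence tame. By (C1),
\[
\sum_{x,y,z}T_{xyz}^2\,\E|J^s_{zx}|=\sum_{x,z}\frac{c_{xz}}D\,\E|J^s_{zx}|\le\sqrt{Kn/D}\;\E\|J^s\|_F=o(n).
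\]
The same estimate handles $\tilde J^s$ and $\Cov(a_x,a'_y)$, which proves \eqref{eq:fact}.

Write $\sigma_x=u_{j,x}\sqrt{\tau_x}$, where $\tau$ is the diagonal of $H(v_j)U_j^2H(v_j)$. Put $\bar\tau_x=\E F_j^2\,\E u_j^2\cdot2d_x/D$. For any weight $a$,
\[
\sum_xa_x\tau_x=\sum_{i,i'<j}\tr\bigl(\diag(a)H(\Delta_i)U_j^2H(\Delta_{i'})\bigr).
\]
By Proposition~\ref{prop:pos}, the terms with $i\ne i'$ have expectation at least $-o(n)$. By \eqref{eq:ibp}, a term with $i=i'$ has expectation
\[
\int_0^1\E\sum_{x,y,z,z'}a_xu_{j,y}^2T_{xyz}T_{xyz'}(W_i^s\Gamma_iW_i)_{zz'}\,ds+o(n).
\]
Proposition~\ref{prop:pos}, with the condition $z\ne z'$, lets us drop that part of the sum. For $z=z'$ the last factor is $w^s_{i,z}w_{i,z}$, and $\int_0^1\E[w^s_{i,z}w_{i,z}]\,ds=\E\Delta_{i,z}^2$ by \eqref{eq:cov}. Use \eqref{eq:fact} together with $\sum_{i<j}\E\Delta_{i,z}^2=\E F_j^2$ and $\sum_{y,z}T_{xyz}^2=2d_x/D$. The result is
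\[
\E\sum_xa_x(\bar\tau_x-\tau_x)\le o(n).
\]
By Lemma~\ref{lem:reg}, the vector $a=(\bar\tau-\tau)_+$ is a weight, and this choice gives $\E|a|^2=o(n)$. The claim follows from $\sigma_x\ge u_{j,x}(\sqrt{\bar\tau_x}-\sqrt{a_x})$.
\end{proof}

The next lemma is a weighted bound of Alon--Boppana type~\cite{Nilli}. Its factor $2$ is false for general signed matrices, such as the negated adjacency matrix of a clique. Proposition~\ref{prop:pos} takes the place of entrywise nonnegativity.

\begin{lemma}[Value of the covariance]\label{lem:ab}
If $L_j$ is large enough in terms of $K$, the scheme, $\theta$ and $L_0,\dots,L_{j-1}$, then
\[
\E\tr(A\Gamma_j)\ge2\,\E\sum_x\sigma_x-\kappa\theta n-o(n).
\]
\end{lemma}
\begin{proof}
\textit{Counting tree walks.} Fix one iterate $\lambda=\lambda^i$, with $B$, $R$ and $\Gamma=\Gamma(\lambda)$ as in \eqref{eq:gl}. Then $B$ is a positive expression, and $\tr(\Lambda\Gamma)=\theta^2\tr R^2$. Define
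\begin{equation}\label{eq:tree}
t_0(x)=1,\qquad t_{k+1}(x)=\sum_{k'+k''=k}t_{k'}(x)\sum_yB_{xy}^2\,t_{k''}(y).
\end{equation}
Thus $\sum_xt_k(x)$ is the sum, over rooted plane trees with $k$ edges and all labelings of their vertices, of the product of $B_{xy}^2$ over the edges. By \eqref{eq:small}, non-injective labelings contribute $o(n)$.

Split the closed walks counted by $\tr B^{2k}$ according to which of their positions coincide. Walking around a plane tree gives one such pattern, and distinct trees give distinct patterns. The contribution of this pattern is the sum over the injective labelings of the tree. Applying Proposition~\ref{prop:pos} to all other patterns, and to odd powers, gives
\begin{equation}\label{eq:mom}
\E\tr B^{2k}\ge\E\sum_xt_k(x)-o(n),\qquad\E\tr B^{2k+1}\ge-o(n).
\end{equation}

Let $G_x=\sum_{k<p}t_k(x)\ge1$ and $r_x=\sum_{p\le k<2p}t_k(x)$. As a polynomial in $B$, the matrix $R^2$ has nonnegative coefficients, and that of $B^{2k}$ is at least $p\ge\theta^{-5}$ for $p\le k<2p$. Hence
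\begin{equation}\label{eq:r}
\E\sum_xr_x\le\theta^3\,\E\tr(\Lambda\Gamma)+o(n).
\end{equation}
By \eqref{eq:tree}, $G_x+r_x\ge1+G_x\sum_yB_{xy}^2G_y$. Multiplying by $\lambda_x/G_x$ gives
\[
\lambda_x(1+r_x)\ge\frac{\lambda_x}{G_x}+\sum_yA_{xy}^2\frac{G_y}{\lambda_y}.
\]
Sum this over $S=\{x:\lambda_x\le\theta^{-2}\}$ and use the inequality of arithmetic and geometric means:
\[
\tr\Lambda+\theta^{-2}\sum_xr_x\ge\sum_{y\in S}\Bigl(\frac{\lambda_y}{G_y}+\frac{G_y}{\lambda_y}\sum_{x\in S}A_{xy}^2\Bigr)\ge2\sum_{y\in S}\Bigl(\sum_{x\in S}A_{xy}^2\Bigr)^{1/2}.
\]
At most $\theta^2\tr\Lambda$ indices lie outside $S$. By \eqref{eq:small} and Cauchy--Schwarz, the right side is at least $2\sum_y\sigma_y-\kappa\theta\sqrt{n\tr\Lambda}$. With \eqref{eq:r}, this yields
\begin{equation}\label{eq:I}
2\,\E\sum_x\sigma_x\le(1+\kappa\theta)\,\E\tr\Lambda+\theta\,\E\tr(\Lambda\Gamma)+\kappa\theta n+o(n).
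\end{equation}
Next, $\tr((A-\Lambda)\Gamma)=\theta^2\tr((B-I)R^2)=\theta^2\tr(B^{4p+1}R)-\theta^2\tr R$. The first term has expectation at least $-o(n)$ by \eqref{eq:mom}, and $\theta^2\tr R\le\theta n+\theta^3\tr R^2$. Therefore
\begin{equation}\label{eq:II}
\E\tr(A\Gamma)\ge(1-\theta)\,\E\tr(\Lambda\Gamma)-\theta n-o(n).
\end{equation}

\textit{Balancing the diagonal.} Let $\kappa'$ denote constants that may also depend on $\theta$ and $L_0,\dots,L_{j-1}$, but not on $L=L_j$. Since $A$ is tame and $\lambda^i\ge\theta$, H\"older's inequality bounds $\|A\|_4$, $\|R\|_2$ and $\|\Gamma(\lambda^i)\|_4$ by $\kappa'$ for all $i$. Squaring \eqref{eq:queue} and summing gives
\begin{equation}\label{eq:sq}
0\le\E|h^L|^2\le\frac2{\sqrt L}\sum_{i<L}\E\langle h^i,\gamma^i-1\rangle+\kappa'n .
\end{equation}
Let $\mu$ be the average of $\E\tr(\Lambda\Gamma)$ over the iterates, so that $0\le\mu\le\kappa'n$. We have $\langle h^i,\gamma^i\rangle\le\tr(\Lambda\Gamma)$ and $\langle h^i,1\rangle=\tr\Lambda-\theta n$. So \eqref{eq:sq} shows that the average of $\E\tr\Lambda$ is at most $\mu+\theta n+\kappa'n/\sqrt L$. For large $L$, averaging \eqref{eq:I} now gives $\mu\ge2\E\sum_x\sigma_x-\kappa\theta n-o(n)$. Averaging \eqref{eq:II} then gives a bound of the same form for $\E\tr(A\bar\Gamma)$.

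Inequality \eqref{eq:sq} also implies $\E|h^L|^2\le\kappa'\sqrt L\,n$. Since $h^L\ge\sqrt L(\bar\gamma-1)$ entrywise, we get $\E|(\bar\gamma-1)_+|^2\le\kappa'n/\sqrt L$, and so $\|Y-(1+\theta)^{-1/2}I\|_2\le\kappa'L^{-1/4}$. As $A$ has zero diagonal, H\"older's inequality yields
\[
\E\tr(A\Gamma_j)=\E\tr(AY\bar\Gamma Y)\ge(1+\theta)^{-1}\,\E\tr(A\bar\Gamma)-\kappa'L^{-1/4}n .
\]
Taking $L$ large completes the proof.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that Proposition~\ref{prop:core} returns a core. Fix the scheme, then $\theta$ with $\kappa\theta\ell\le\varepsilon$ for the constant $\kappa$ of Lemma~\ref{lem:ab}, and then $L_0,\dots,L_{\ell-1}$ in this order. None of these choices depends on $D$ or on the instance.

\textit{The core.} Condition on the rounds before $j$, and fix a constraint $\{x,y,z\}$. Let $\phi(s)$ be the expectation of $v_{j+1,x}v_{j+1,y}v_{j+1,z}$ when $\xi_j$ has covariance $I+s(\Gamma_j-I)$. Suppressing the index $j$, the martingale property and \eqref{eq:price} give
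\[
\phi(0)=v_xv_yv_z,\qquad\phi'(0)=\Gamma_{xy}u_xu_yv_z+\Gamma_{xz}u_xv_yu_z+\Gamma_{yz}v_xu_yu_z,
\]
and $|\phi''|=O(\Gamma_{xy}^2+\Gamma_{xz}^2+\Gamma_{yz}^2)$ on $[0,1]$. Multiply by $b_e/\sqrt D$ and sum over the constraints. By (C1), the second-order terms total $O(D^{-0.05})\|\Gamma_j\|_F^2$, which has expectation $o(n)$. Thus
\[
\E f(v_{j+1})-\E f(v_j)=\tfrac12\E\tr(A_j\Gamma_j)+o(n).
\]
Sum over $j$, and apply Lemmas~\ref{lem:rows} and~\ref{lem:ab} and the bound $\sqrt{d_x/D}\ge d_x/D$. If the core has $m_{\rm core}$ constraints, we get
\[
\E f(v_\ell)\ge3\sqrt2\,\val(F)\,m_{\rm core}/D-\varepsilon n-o(n).
\]
By \eqref{eq:n}, $m_{\rm core}\ge m-3\varepsilon nD-o(m)\ge(1-28\varepsilon)m$ for large $D$.

\textit{The other constraints.} Orthogonality of martingale increments, the Poincar\'e inequality and \eqref{eq:rem} give
\[
\E|Qv_\ell|^2=\sum_j\E|Q\Delta_j|^2\le\sum_j\E\tr(Q^\top Q\,W_j\Gamma_jW_j)\le O(\sqrt n)\,\|Q^\top Q\|_F=O(nD^{-0.225}).
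\]
By \eqref{eq:rem} again, $\E|f'(v_\ell)|=o(n)$. Set the deleted variables to zero. Their constraints then contribute zero, and the core and the remainder are unaffected. By \eqref{eq:frac} and \eqref{eq:n}, independent rounding gives an expected satisfied fraction of at least
\[
\frac12+\frac1{\sqrt D}\Bigl((1-28\varepsilon)\frac3{\sqrt2}\val(F)-\frac92\varepsilon-o(1)\Bigr)\ge\frac12+\frac{\cmp-O(\varepsilon)}{\sqrt D}.\qedhere
\]
\end{proof}

\section{Limits for quantum and classical algorithms}

Two short arguments put Theorem~\ref{thm:main} in context; Table~\ref{tab} collects the constants.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}ll@{}}
\toprule
Statement & Prefactor of $1/\sqrt D$\\
\midrule
\multicolumn{2}{@{}l}{\textbf{Satisfied fraction, all instances}}\\
Barak et al.~\cite{Barak} & positive, unspecified\\
Limit for any algorithm (Observation~\ref{obs:had}) & at most $1/2$\\
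\midrule
\multicolumn{2}{@{}l}{\textbf{Approximation ratio, all instances}}\\
Classical algorithm (Corollary~\ref{cor:ratio}) & $\cmp>0.974$\\
$\NP$-hardness (Proposition~\ref{prop:hard}) & $\cnp=1.0196\ldots$\\
\midrule
\multicolumn{2}{@{}l}{\textbf{Satisfied fraction, random instances}}\\
Regev+FGUM and Turbo Prange~\cite{Shutty} & $1/\sqrt{2\pi}\approx0.399$\\
Message passing~\cite{AMS,CHM} & $\cmp\approx0.980$ (numerical)\\
Optimum~\cite{JMSS} & $\approx0.996$ (numerical)\\
\bottomrule
\end{tabular}
\caption{Large-degree prefactors for \xor{} with distinct triples. The two numerical entries are $\sqrt{3/2}$ times the $3$-spin energies computed in Ref.~\cite{AM}. They are not used in any proof.}
\label{tab}
\end{table}

\subsection{The hardness constant}

We follow the reduction of Refs.~\cite{Trevisan,KSE}, but sample almost as many constraints as the degree bound allows.

\begin{proposition}\label{prop:hard}
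Let $\cnp=\sqrt{(3\ln2)/2}$. For every $\varepsilon>0$ and every sufficiently large $D$, the following two cases are $\NP$-hard to distinguish under randomized reductions, for \xor{} with distinct triples and degree at most $D$:
\begin{itemize}
\item[\textup{(Y)}] $\OPT\ge(1-O(1/D))\,m$;
\item[\textup{(N)}] $\OPT\le\bigl(1/2+(\cnp+\varepsilon)/\sqrt D\bigr)m$.
\end{itemize}
\end{proposition}
\begin{proof}
For fixed $D$, it is $\NP$-hard to distinguish systems of three-variable parity constraints with optimal satisfied fraction at least $1-1/D$ from those with at most $1/2+1/D$~\cite{Hastad}. Take such a system with $m_0$ constraints, where $m_0$ is large. Give a variable with $o_x$ occurrences $m_0o_x$ copies, so that there are $n=3m_0^2$ copies in total. For a small $\eta>0$, draw $m_1=\lfloor(1-\eta)Dn/3\rfloor$ independent samples. Each is a uniform constraint with its variables replaced by uniform copies.

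A given copy occurs in a sample with probability $3/n$. Two samples have the same triple with probability at most $m_0^{-3}$. Discard every sample that shares its triple with another or contains a copy of degree above $D$. A sample is discarded with probability at most $3e^{-\Omega(\eta^2D)}+D/m_0$. So, with probability at least $0.9$, at most $m_1/D$ are discarded, which changes satisfied fractions by $O(1/D)$.

In the first case, copying a good assignment gives (Y) with high probability. In the second case, a fixed assignment to the copies satisfies a sample with probability at most $1/2+1/D$. This is because that probability is the expected satisfied fraction of the original system when each variable takes the value of a random copy. By Hoeffding's inequality and a union bound over $2^n$ assignments, with high probability none exceeds it by more than $\sqrt{(1+\eta)n\ln2/(2m_1)}=(\cnp+O(\eta))/\sqrt D$.
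\end{proof}

Since $\cnp/0.974<1.05$, Corollary~\ref{cor:ratio} and Proposition~\ref{prop:hard} have the following consequence. Unless $\NP\subseteq\mathsf{BQP}$, the large-degree prefactor of the approximation ratio of any polynomial-time quantum algorithm exceeds the classical one by less than five percent. This includes DQI with any efficient classical or quantum decoder.

\subsection{Near-satisfiability is needed}

The following construction goes back to Bohnenblust and Hille~\cite{BH}.

\begin{observation}\label{obs:had}
If $D$ is a power of four, there is an instance of degree $D$ with distinct triples and $\OPT\le(1/2+1/(2\sqrt D))\,m$.
\end{observation}
\begin{proof}
Let $S$ be a symmetric Hadamard matrix of order $s=\sqrt D$. Take variables $\alpha,\beta,\gamma\in\{\pm1\}^s$ and the $s^3$ constraints $\alpha_i\beta_j\gamma_k=S_{ij}S_{jk}$. The number of satisfied constraints minus the number of violated ones is $\sum_j\beta_j(S\alpha)_j(S\gamma)_j\le|S\alpha|\,|S\gamma|=s^2=m/\sqrt D$.
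\end{proof}

A guarantee on the satisfied fraction of all instances, like that of Ref.~\cite{Barak}, thus cannot have a prefactor above $1/2$, however well it is analyzed.

\section{Discussion}

For three-variable parity constraints on distinct triples, near-satisfiability is worth as much as randomness, as far as the large-degree message-passing value is concerned. It also confines the prefactor of the optimal approximation ratio to a narrow interval. Several questions remain.

\begin{enumerate}
\item \textbf{The exact constant.} Is the optimal prefactor equal to $\cmp$? An algorithm with a larger one could be run on random hypergraphs with a planted assignment and noise rate $1/D$. It would then either beat message passing on uniformly random right-hand sides too, or distinguish the two distributions, which is believed to be hard~\cite{Alekhnovich}. This suggests that the hardness side is the one to improve.

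\item \textbf{Higher arity and larger fields.} Our proof covers arity three over $\mathbb F_2$ only. At higher arity, a large codegree need not make an instance easy, since two variables may always occur together. Proposition~\ref{prop:core} would therefore need a replacement.

\item \textbf{More noise and repeated triples.} Does Theorem~\ref{thm:main} hold when $\OPT\ge(1-\delta)m$ for a small $\delta=\delta(\varepsilon)$ independent of $D$, or when constraints may be repeated? Both restrictions enter through the construction of the core.

\item \textbf{Moderate degree.} The degree beyond which our guarantee holds is very large, and the search for dense spots costs a factor $D^{O(D^2)}$. Our results do not limit quantum advantage at small $D$.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{Hastad} J.~H\r{a}stad, Some optimal inapproximability results, J.~ACM 48 (2001).
\bibitem{FGG} E.~Farhi, J.~Goldstone, S.~Gutmann, A quantum approximate optimization algorithm applied to a bounded occurrence constraint problem, arXiv:1412.6062.
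\bibitem{Barak} B.~Barak et al., Beating the random assignment on constraint satisfaction problems of bounded degree, arXiv:1505.03424.
\bibitem{Trevisan} L.~Trevisan, Non-approximability results for optimization problems on bounded degree instances, STOC 2001.
\bibitem{KSE} M.~J.~Kramer, C.~Schubert, J.~Eisert, Approximability limits for bounded-degree max-LINSAT and implications for decoded quantum interferometry, arXiv:2606.13570.
\bibitem{Jordan} S.~P.~Jordan et al., Optimization by decoded quantum interferometry, arXiv:2408.08292.
\bibitem{AMS} A.~El Alaoui, A.~Montanari, M.~Sellke, Optimization of mean-field spin glasses, arXiv:2001.00904.
\bibitem{CHM} A.~Chen, N.~Huang, K.~Marwaha, Local algorithms and the failure of log-depth quantum advantage on sparse random CSPs, arXiv:2310.01563.
\bibitem{AM} A.~El Alaoui, A.~Montanari, Algorithmic thresholds in mean field spin glasses, arXiv:2009.11481.
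\bibitem{Buhai} R.-D.~Buhai et al., Optimal algorithms and hardness for Max-Cut in bounded degree graphs, arXiv:2610.27216.
\bibitem{GHKM} V.~Guruswami, J.-T.~Hsieh, P.~K.~Kothari, P.~Manohar, Efficient algorithms for semirandom planted CSPs at the refutation threshold, arXiv:2309.16897.
\bibitem{Subag} E.~Subag, Following the ground states of full-RSB spherical spin glasses, Comm.\ Pure Appl.\ Math.\ 74 (2021).
\bibitem{JSS} D.~Jekel, J.~S.~Sandhu, J.~Shi, Potential Hessian ascent: the Sherrington--Kirkpatrick model, SODA 2025.
\bibitem{Griffiths} R.~B.~Griffiths, Correlations in Ising ferromagnets.~I, J.~Math.\ Phys.\ 8 (1967).
\bibitem{MS} J.~A.~Mingo, R.~Speicher, Sharp bounds for sums associated to graphs of matrices, J.~Funct.\ Anal.\ 262 (2012).
\bibitem{Gorini} N.~Gorini, C.~Jones, D.~Kunisky, L.~Pesenti, Universality of first-order methods on random and deterministic matrices, arXiv:2604.11729.
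\bibitem{EN} R.~Eldan, A.~Naor, Krivine diffusions attain the Goemans--Williamson approximation ratio, arXiv:1906.10615.
\bibitem{Pisier} G.~Pisier, Probabilistic methods in the geometry of Banach spaces, Lecture Notes in Math.\ 1206 (1986).
\bibitem{Nesterov} Yu.~Nesterov, Semidefinite relaxation and nonconvex quadratic optimization, Optim.\ Methods Softw.\ 9 (1998).
\bibitem{LEC} A.~Lempel, S.~Even, I.~Cederbaum, An algorithm for planarity testing of graphs, in Theory of Graphs (1967).
\bibitem{BL} J.~Bergh, J.~L\"ofstr\"om, Interpolation Spaces, Springer (1976), Theorem~4.4.1.
\bibitem{PX} G.~Pisier, Q.~Xu, Non-commutative $L^p$-spaces, in Handbook of the Geometry of Banach Spaces, vol.~2 (2003).
\bibitem{Shutty} N.~Shutty et al., Optimization using locally-quantum decoders, arXiv:2604.24633.
\bibitem{JMSS} C.~Jones, K.~Marwaha, J.~S.~Sandhu, J.~Shi, Random Max-CSPs inherit algorithmic hardness from spin glasses, arXiv:2210.03006.
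\bibitem{BH} H.~F.~Bohnenblust, E.~Hille, On the absolute convergence of Dirichlet series, Ann.\ of Math.\ 32 (1931).
\bibitem{Alekhnovich} M.~Alekhnovich, More on average case vs approximation complexity, FOCS 2003.
\end{thebibliography}
\end{document}
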